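# Phase Transitions for Spherical Forward Gradient Descent with Repeated Sampling in Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward gradient descent with repeated sampling, FGD($\ell$), makes $\ell$ consecutive updates with each training sample. In the linear model with $d$ parameters, Dexheimer and Schmidt-Hieber showed that this improves the error bound by a factor $\ell\wedge d$. We study the spherical version of FGD($\ell$) in single-index models with Gaussian inputs and a known, bounded, smooth link of information exponent $\kappa\ge3$. For $\ell\le d$ and every deterministic learning rate schedule, the last iterate needs order
$$\min\{d^{\kappa}/\ell,\ d^{2\kappa-2}/\ell^{2\kappa-3}\}$$
samples to correlate with the true parameter. Under an explicit asymmetry condition on the link, this number also suffices, with probability at least $1/3$ and with probability tending to one if $\ell\gg\sqrt d$. The gain from repetition is then linear in $\ell$ up to $\sqrt d$ and superlinear beyond.

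For even links we find a sharp threshold $\lambda_\star\in(0,\infty]$. With $\ell=\lceil\lambda d\rceil$, the sample complexity is of order $d^{\kappa-1}$ if $\lambda<\lambda_\star$ and is $O(d\log d)$ if $\lambda>\lambda_\star$. We construct links for which $\lambda_\star$ is finite and arbitrarily large, so that more than $d$ repetitions bring a polynomial gain.

## 1 Introduction

Backpropagation needs a backward pass for every update. This pass is costly in memory and has no evident counterpart in the brain. Forward gradient descent (FGD) [3] avoids it by drawing a Gaussian direction, computing the derivative of the loss in that direction during the forward pass, and moving along it. The price is additional noise. In the linear model with $d$ parameters and $n$ samples, the error bound is $d^2/n$ up to a logarithm [5], in place of $d/n$. No method that queries each sample twice has a better rate [13].

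Dexheimer and Schmidt-Hieber [8] analyzed FGD($\ell$), which uses the loss $L_k$ of the $k$-th sample for $\ell$ consecutive updates,
$$\theta_{k,r}=\theta_{k,r-1}-\alpha_k\big(\nabla L_k(\theta_{k,r-1})^\top\xi_{k,r}\big)\xi_{k,r},\qquad r=1,\dots,\ell .$$
For well-conditioned linear models they obtain the rate $d^2/((\ell\wedge d)n)$. This rate suggests two rules. First, $\ell$ repetitions are worth $\ell$ fresh samples, so repetition saves data but does not save forward passes. Second, nothing is gained after $d$ repetitions. They propose single-index models,
$$Y_k=f(X_k^\top\theta_\star)+\varepsilon_k,$$
as the next case to study. We show that both rules can fail there, and we prove matching lower bounds that limit what repetition can achieve.

For exact gradients, much is known about this model. One-pass stochastic gradient descent (SGD) needs about $d^{\kappa-1}$ samples, where $\kappa\geq 3$ is the information exponent of $f$. This was shown in [4] for spherical SGD with small learning rates, and [2] gives lower bounds for standard SGD. Dandi et al. [7] observed that reusing data transforms the labels nonlinearly and can remove this barrier. The same mechanism drives the algorithms in [1, 12], and it is the source of the gain in this paper. The limits of label transformations are described in [6], and multi-pass and full-batch methods are treated in [9, 11].

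The closest earlier result is that of Tsiolis, Mousavi-Hosseini and Erdogdu [14], who find phase transitions in the learning rate of SGD with sample reuse. Their algorithms have one rate for the label transformation and a second, small rate for the actual move. FGD($\ell$) has a single rate, and a value large enough to transform the labels also creates strong noise orthogonal to the gradient. A lower bound must therefore cover learning rates of every size. We are not aware of an earlier analysis of FGD($\ell$) in single-index models.

We assume Gaussian inputs and a known, bounded, smooth link with $\kappa\ge3$. We study the last iterate of spherical FGD($\ell$) under deterministic learning rates. The contributions are as follows.

- For $\ell\le d$, every schedule needs order $\min\{d^\kappa/\ell,\ d^{2\kappa-2}/\ell^{2\kappa-3}\}$ samples. For links satisfying an asymmetry condition, a schedule attains this order with constant probability and then converges at the rate $d^2/(\ell n)$. There is no logarithmic gap.
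- For even links, the sample complexity remains of order $d^\kappa/\ell$ as long as $\ell/d$ stays below an explicit threshold $\lambda_\star\in(0,\infty]$. For every fixed ratio above the threshold, it is $O(d\log d)$.
- There are even links for which FGD($d$) needs order $d^{\kappa-1}$ samples, while FGD($Cd$) needs $O(d\log d)$ for some constant $C$.

Section 2 defines the model and computes the drift of the iterates. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $x_+=x\vee0$ and $[\ell]=\{1,\dots,\ell\}$. Positive constants $c,C$ may change from line to line. They depend only on $f$, on the law of the noise, and on parameters declared to be fixed. Throughout, $d$ is assumed to exceed such a constant.

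## 2 Mathematical Model and Drift

The samples are iid, with $X_k\sim\mathcal N(0,\mathbb I_d)$, $Y_k=f(X_k^\top\theta_\star)+\varepsilon_k$ and $\|\theta_\star\|=1$. The noise is independent of the inputs and has mean zero, variance one and finite moments of all orders. The link $f$ is nonconstant and twice continuously differentiable, and $f,f',f''$ are bounded. Let $f_j$ be its coefficients in the orthonormal Hermite basis. We assume that the information exponent satisfies
$$\kappa:=\min\{j\ge1:f_j\ne0\}\ge3 .$$

We use the squared loss and set $g(y,z)=(y-f(z))f'(z)$. The initialization $\theta_0$ is uniform on the unit sphere and independent of the data. Given the past and the $k$-th sample, let $\xi_{k,1},\dots,\xi_{k,\ell}$ be iid $\mathcal N(0,\mathbb I_d-\theta_{k-1}\theta_{k-1}^\top)$. Spherical FGD($\ell$) starts from $\theta_{k,0}=\theta_{k-1}$ and computes
$$\theta_{k,r}=\theta_{k,r-1}+\alpha_k\,g(Y_k,X_k^\top\theta_{k,r-1})\,(X_k^\top\xi_{k,r})\,\xi_{k,r},\quad r\in[\ell],\qquad \theta_k=\frac{\theta_{k,\ell}}{\|\theta_{k,\ell}\|}.\tag{2.1}$$
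The use of one tangent space and one normalization per sample follows [12]. A *schedule* is any deterministic sequence $\alpha_k>0$. It may depend on $d,\ell,f$ and the noise law.

The overlap is $m_k=\theta_k^\top\theta_\star$. For a unit vector $\theta$ with overlap $m$, the prediction error is
$$\mathbb E\big[(f(X^\top\theta)-f(X^\top\theta_\star))^2\big]=2\sum_{j\ge\kappa}f_j^2(1-m^j).$$
This lies between $c(1-m^2)$ and $C\|\theta-\theta_\star\|^2$, so the results below also bound the prediction error.

### 2.1 Drift

Consider one sample $(X,Y)$, the current iterate $\theta$ with overlap $m$, and a learning rate $\alpha$. Expectations in this subsection are conditional on $\theta$. It is convenient to rescale the learning rate as
$$\eta=\alpha\ell d .$$
Write $\theta_\star=m\theta+\sqrt{1-m^2}\,v$ with a unit vector $v\perp\theta$, and put
$$Z=X^\top\theta,\quad W=X^\top v,\quad R=\|X-Z\theta\|,\quad u=(X-Z\theta)/R,\quad a=\alpha R^2 .$$
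The variables $\zeta_r=u^\top\xi_r$ are iid standard normal and independent of $(X,\varepsilon)$. Since $X^\top\xi_r=R\zeta_r$, the values $z_r=X^\top\theta_{k,r}$ obey the scalar recursion
$$z_0=Z,\qquad z_r=z_{r-1}+a\zeta_r^2g_r,\qquad g_r:=g(Y,z_{r-1}).\tag{2.2}$$
Set $D=z_\ell-Z$ and $T=a\sum_rg_r^2\zeta_r^2$. The vectors $\xi_r-\zeta_ru$ do not enter (2.2). Summing their contributions gives
$$\Delta:=\theta_{k,\ell}-\theta=\frac DR\,u+\sqrt{\alpha T}\,G,$$
where, given $(X,\varepsilon,\zeta)$, the vector $G$ is standard normal on the $(d-2)$-dimensional space $\{\theta,u\}^\perp$.

Let $q=(1+\|\Delta\|^2)^{-1/2}$ and $s=q\|\Delta\|$. Then $q^2+s^2=1$ and $s^2/2\le1-q\le s^2$. The next overlap is
$$m'=qm+N,\qquad N=q\sqrt{1-m^2}\Big(\frac{DW}{R^2}+\sqrt{\alpha T}\,G^\top v\Big).\tag{2.3}$$
The part of $\mathbb E[N]$ that is linear in $\alpha$ is
$$b:=\frac\eta d\sqrt{1-m^2}\;\mathbb E[g(Y,Z)W]=\frac\eta d(1-m^2)\sum_{j\ge\kappa}jf_j^2m^{j-1}.\tag{2.4}$$
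The second expression follows from Gaussian integration by parts in $W$ and the Hermite expansion of $f'$. In particular, $|b|\le C\eta|m|^{\kappa-1}/d$.

To describe the other terms, we view (2.2) as an Euler scheme. Let $g_\circ(z)=g(f(W)+\varepsilon,z)$, which corresponds to $m=0$. Let $\varphi_t$ solve $\dot\varphi_t=g_\circ(\varphi_t)$ with $\varphi_0=Z$, and set $D_\eta=\varphi_\eta-Z$. Define
$$I(\eta)=\mathbb E[D_\eta W],\qquad J(\eta)=\frac{\mathbb E[2D_\eta Z(W^2-1)-D_\eta^2]}{\eta^2},\qquad K(\eta)=\mathbb E\int_0^1g_\circ(\varphi_{x\eta})^2\,dx .$$
These functions do not depend on $d$ or $\ell$. Taylor's formula gives
$$D_\eta=\eta g_\circ(Z)+\eta^2\Gamma_\eta,\qquad\Gamma_\eta=\int_0^1(1-x)(g_\circ g_\circ')(\varphi_{x\eta})\,dx .$$
Since $f_1=f_2=0$, it follows that
$$I(\eta)=\eta^2\,\mathbb E[\Gamma_\eta W],\qquad J(\eta)=\mathbb E\big[2\Gamma_\eta Z(W^2-1)-(g_\circ(Z)+\eta\Gamma_\eta)^2\big].\tag{2.5}$$
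Thus $I,J,K$ extend continuously to $[0,\infty)$. Moreover $K>0$, because $\mathbb E[g_\circ(Z)^2]\ge\mathbb E[f'(Z)^2]>0$.

**Proposition 2.1.** *Consider a sequence of parameters with $\ell\to\infty$, $\ell=O(d)$, $m\to0$ and $\eta\to\eta_0\in[0,\infty)$.*

*(i) We have $d\,\mathbb E[N]\to I(\eta_0)$.*

*(ii) If $f$ is even and $\ell/d\to\lambda>0$, then*
$$\mathbb E[m'-m]=b+\frac{\eta^2m}{2d}\Big(J(\eta_0)-\frac{K(\eta_0)}\lambda+o(1)\Big),\qquad\liminf\frac{d^2}{\eta^2}\,\mathbb E[(m'-m)^2]\ge\frac{K(\eta_0)}\lambda .$$

The proof is in Appendix A. Informally, repetition adds a drift of order $\eta^2/d$, while the noise of the forward gradients shrinks the overlap by order $\eta^2m/\ell$. The two balance at $m\asymp\ell/d$, for any small $\eta$. This exceeds the initial overlap $d^{-1/2}$ only if $\ell\gg\sqrt d$. For even links both effects are proportional to $m$, and the ratio $\ell/d$ decides which is larger.

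## 3 Sample complexity

We say that a schedule *learns from $n_0$ samples with probability $\pi$* if there is an event $\mathcal A$ with $\mathbb P(\mathcal A)\ge\pi$ such that
$$\mathbb E\big[\|\theta_n-\theta_\star\|^2\mathbf 1_{\mathcal A}\big]\le C\frac{d^2}{\ell n}\qquad\text{for all }n\ge n_0 .$$
For even $f$ the sign of $\theta_\star$ is not identifiable, and we use $\min_\pm\|\theta_n\pm\theta_\star\|^2$ instead. Set
$$n_\star=\frac{d^2}\ell\Big(\sqrt d\wedge\frac d\ell\Big)^{2\kappa-4}=\min\Big\{\frac{d^\kappa}\ell,\ \frac{d^{2\kappa-2}}{\ell^{2\kappa-3}}\Big\}.$$

**Theorem 3.1.** *Assume the model of Section 2 and let $1\le\ell\le d$.*

*(i) For every schedule and every $n\ge1$,*
$$\mathbb E[m_n^2]\le C\,(n/n_\star)^{1/\kappa}.$$

*(ii) If $I(\eta_0)>0$ for some $\eta_0>0$, then some schedule learns from $Cn_\star$ samples with probability $\max\{1/3,\ 1-Cd/\ell^2\}$.*

Section 4 shows that the condition in (ii) holds whenever
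$$\mathbb E[Zf(Z)^2]\;\mathbb E[Zf'(Z)^2]>0.\tag{3.1}$$

Under the condition in (ii), the gain over FGD($1$) is of order $\ell$ for $\ell\le\sqrt d$, as in [8]. For $\sqrt d\le \ell\le d$ it is of order $\ell\,(\ell^2/d)^{\kappa-2}$. The number of forward passes, $\ell n_\star$, stays at $d^\kappa$ up to $\ell=\sqrt d$ and then falls to $d^2$ at $\ell=d$. The sample size drops below the $d^{\kappa-1}$ of one-pass SGD once $\ell\gg d^{(\kappa-1)/(2\kappa-3)}$. This exponent is $2/3$ for $\kappa=3$ and tends to $1/2$ as $\kappa$ grows.

The superlinear gain comes from the dependence between consecutive updates, which is the main technical obstacle in [8]. If all $\ell$ forward gradients are evaluated at $\theta_{k-1}$ and summed, as in one of the multi-tangent methods of [10], then order $d^\kappa/\ell$ samples are necessary for every $\ell\le d$. This is proved in Remark A.4.

For even links, $I$ vanishes identically. The relevant quantity is then
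$$\lambda_\star=\inf\Big\{\frac{K(\eta)}{J(\eta)}:\ \eta>0,\ J(\eta)>0\Big\},\qquad\inf\emptyset=\infty .$$

**Theorem 3.2.** *Assume the model of Section 2 with even $f$. Fix $\lambda\in(0,\infty)$ and $\delta\in(0,1)$.*

*(i) If $\lambda<\lambda_\star$ and $\ell\le\lambda d$, then for every schedule and every $n$,*
$$\mathbb E[m_n^2]\le C\Big(\frac1d+\frac{n\ell}{d^\kappa}\Big).$$

*(ii) If $\ell\le\lambda d$, then some schedule learns from $Cd^\kappa/\ell$ samples with probability $1-\delta$.*

*(iii) If $\lambda>\lambda_\star$ and $\ell=\lceil\lambda d\rceil$, then some schedule learns from $Cd\log d$ samples with probability $1-\delta$.*

The theorems are proved in Appendices A and B.

## 4 Examples

We first evaluate $I$ and $J$ near zero. We have $\Gamma_0=(g_\circ^2)'(Z)/4$. Integrate by parts in $Z$, expand $g_\circ(Z)^2=(f(W)+\varepsilon-f(Z))^2f'(Z)^2$, and use $f_1=f_2=0$. Then (2.5) gives
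$$\lim_{\eta\to0}\frac{I(\eta)}{\eta^2}=\frac14\,\mathbb E[Zf(Z)^2]\;\mathbb E[Zf'(Z)^2],$$
which proves that (3.1) is sufficient. In the same way,
$$J(0)\ge\frac12\,\mathbb E[(Z^2-1)f(Z)^2]\;\mathbb E[(Z^2-1)f'(Z)^2]-(1+4\sup f^2)\,\mathbb E[f'(Z)^2].\tag{4.1}$$

**Proposition 4.1.** *Fix a noise law as in Section 2.*

*(i) For every $\kappa\ge3$, some smooth compactly supported link with information exponent $\kappa$ satisfies (3.1).*

*(ii) Every even link as in Section 2 has $\lambda_\star>0$. For every even $\kappa\ge4$ and every $L>0$, some smooth compactly supported even link with information exponent $\kappa$ has $L<\lambda_\star<\infty$.*

Taking $L=1$ in (ii) and applying Theorem 3.2 gives a link for which FGD($d$) needs order $d^{\kappa-1}$ samples, while a constant multiple of $d$ repetitions reduces this to $O(d\log d)$.

*Proof.* Let $\psi$ be smooth and compactly supported with $\int\psi\ne0$, and put $f(z)=e^{z^2/2}\psi^{(\kappa)}(z)$. For a polynomial $P$,
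$$\mathbb E[f(Z)P(Z)]=(-1)^\kappa(2\pi)^{-1/2}\int\psi P^{(\kappa)}.$$
Hence $f$ has information exponent $\kappa$. If $\psi$ is supported in $(0,\infty)$, both factors in (3.1) are positive. This proves (i).

For (ii), we first find a link with $\lambda_\star<\infty$. Take
$$\psi(z)=\psi_1(z)+M^{-\kappa-1/2}\psi_2(z)\cos(Mz),$$
where $\psi_1,\psi_2$ are even, smooth, nonnegative and nonzero. Let their supports lie in $\{1<|z|<2\}$ and $\{A<|z|<A+1\}$, with $A>2$. As $M\to\infty$, we have $\int\psi\to\int\psi_1>0$, and $f$ converges uniformly to $\bar f=e^{z^2/2}\psi_1^{(\kappa)}$. This limit does not depend on $A$ and satisfies $\mathbb E[(Z^2-1)\bar f(Z)^2]>0$.

The contribution of $\{|z|>A\}$ to $\mathbb E[f'(Z)^2]$ grows like $M$, while the rest stays fixed. Therefore
$$\liminf_{M\to\infty}\frac{\mathbb E[(Z^2-1)f'(Z)^2]}{\mathbb E[f'(Z)^2]}\ge A^2-1 .$$
Choosing first $A$ and then $M$ large makes the right side of (4.1) positive. Thus $\lambda_\star<\infty$.

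Now let $f$ be any even link and consider the links $tf$ for $t\in(0,1]$. Define $J_t,K_t$ by the formulas for $J,K$, with $g_\circ(z)$ replaced by
$$(\varepsilon+tf(W)-tf(z))f'(z).$$
This also makes sense for $t=0$. By a change of time, the ratio $J/K$ of the link $tf$ at $\eta$ equals $J_t/K_t$ at $t\eta$. By (2.5) and dominated convergence, $J_t(\eta)$ and $K_t(\eta)>0$ are jointly continuous on $[0,1]\times[0,\infty)$.

The Cauchy–Schwarz inequality gives $\mathbb E[D_\eta^2]\le\eta^2K_t(\eta)$, and hence $J_t(\eta)\le\sqrt{8K_t(\eta)}/\eta$. For $\eta\ge1$ we also have $\eta K_t(\eta)\ge K_t(1)\ge c$. So $J_t/K_t\le C\eta^{-1/2}$ for $\eta\geq 1$, uniformly in $t$. It follows that
$$S(t)=\sup_{\eta\geq 0}\big(J_t(\eta)/K_t(\eta)\big)_+$$
is finite and continuous on $[0,1]$. For $t>0$ it is the reciprocal of the threshold of $tf$. In particular, $\lambda_\star>0$.

At $t=0$ the flow is independent of $W$, so $J_0\le0$ and $S(0)=0$. For the link constructed above, $S(1)>0$. The intermediate value theorem gives a $t$ with $0<S(t)<1/L$. ∎

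## 5 Conclusion

The gain $\ell\wedge d$ found for the linear model does not carry over to single-index models with $\kappa\geq3$. For links satisfying the asymmetry condition, repetitions beyond $\sqrt d$ save forward passes as well as samples. For even links, a superlinear gain appears only past a critical multiple of $d$, and this multiple can be arbitrarily large.

The lower bounds concern the last iterate of (2.1) and are not minimax bounds. They do not cover iterate averaging, data-dependent learning rates, or rates that vary within one sample. Unbounded links and the critical case $\ell/d\to\lambda_\star$ remain open.

## A Proving Theorem 3.1

As in [4], we split the change of the overlap into drift and martingale parts. The first step is a set of one-step estimates valid for every learning rate. Throughout the appendices, $\Lambda\ge1$ is fixed and $\ell\le\Lambda d$. Put
$$\gamma=\gamma(\eta)=\frac{\min\{\eta^2,\eta,\ell\}}\ell,\qquad\omega=\begin{cases}|m|,&f\text{ even},\\1,&\text{otherwise}.\end{cases}$$

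**Lemma A.1.** *Fix $p\ge1$. Uniformly in $m\in[-1,1]$ and $\eta>0$:*

*(i) $\mathbb E[s^2]\ge c\gamma$ and $\|s^2\|_p\le C\gamma$.*

*(ii) $\|N\|_p\le C\sqrt{\gamma/d}$ and $\mathbb E[m'^2]\le m^2+C/d$.*

*(iii) $|\mathbb E[N]|\le C\omega\sqrt{\gamma\ell}/d$ and $|\mathbb E[N]-b|\le C\omega\eta^2/d$.*

*Proof.* Let $B=C(1+|\varepsilon|)\ge1$ bound $|Y-f(z)|$, $|g(Y,z)|$ and $|\partial_zg(Y,z)|$ for all $z$. The variables $B$ and $\|\zeta\|^2/\ell$ have bounded moments of each fixed order. The variables $R^2/d$, $(R^2-W^2)/d$ and $\|G\|^2/d$ have bounded positive and negative moments of each fixed order. We combine these facts with Hölder's inequality without further comment.

*Upper bound in (i).* By Cauchy–Schwarz,
$$D^2/R^2\le\alpha T\|\zeta\|^2,\qquad\text{so}\qquad s^2\le\|\Delta\|^2\le\alpha T(\|\zeta\|^2+\|G\|^2).\tag{A.1}$$
Since $T\le aB^2\|\zeta\|^2$, this gives $\|s^2\|_p\le C\eta^2/\ell$. Also $s\le1$. It remains to prove $\|s^2\|_p\le C\eta/\ell$.

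On $\{aB>1/3\}$ we use $s^2\le3aB$, and $\|aB\|_p\le C\eta/\ell$. On the complement, let $\mathbb E_r$ denote expectation given $(X,\varepsilon,\zeta_1,\dots,\zeta_r)$, and let $L(z)=(Y-f(z))^2/2$. Taylor's formula and $\mathbb E[\zeta_r^4]=3$ give
$$\mathbb E_{r-1}[L(z_r)]\le L(z_{r-1})-ag_r^2+\tfrac32Ba^2g_r^2\le L(z_{r-1})-\tfrac12ag_r^2 .$$
Hence $T_r=\sum_{i>r}ag_i^2\zeta_i^2$ satisfies $\mathbb E_r[T_r]\le2L(z_r)\le B^2$ for all $r$.

We pass to higher moments by the argument of Khasminskii's lemma. For an integer $j\geq 2$, telescoping gives
$$T_r^j=\sum_{i>r}\sum_{h=1}^j\binom jh(ag_i^2\zeta_i^2)^h\,T_i^{j-h}.$$
Suppose that $\mathbb E_i[T_i^{j'}]\le C_{j'}B^{2j'}$ for all $i$ and all $j'<j$. Since $ag_i^2\le B^2$, we obtain
$$\mathbb E_r[T_r^j]\le C_jB^{2j-2}\,\mathbb E_r\sum_{i>r}ag_i^2\le C_jB^{2j}.$$
By induction, $T\mathbf 1(aB\le1/3)$ has bounded moments of each order. Now (A.1) gives the bound $C\alpha d=C\eta/\ell$.

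*Lower bound in (i).* We have $\mathbb E[g_1^2]\ge\mathbb E[f'(Z)^2]>0$ and $\mathbb E[g_1^4]\le C$. By the Paley–Zygmund and Markov inequalities, there are constants $c_0,B_0$ such that
$$\{|g_1|\ge c_0,\ B\le B_0,\ d/2\le R^2\le2d,\ \|G\|^2\ge d/2\}$$
has probability at least $c$. This event is independent of $\zeta$.

Let $j=\ell\wedge\lceil c'\ell/\eta\rceil$ with $c'=c_0/(96B_0^2)$. By the same two inequalities, with probability at least $1/12-1/24$,
$$\sum_{r\le j}\zeta_r^2\ge j/2\qquad\text{and}\qquad\sum_{r<j}\zeta_r^2\le24(j-1).$$
On both events, $|g_r-g_1|\le aB^2\sum_{i<j}\zeta_i^2\le c_0/2$ for $r\le j$. Therefore
$$\|\Delta\|^2\ge\alpha T\|G\|^2\ge c\eta^2j/\ell^2\ge c\min\{\eta^2,\eta\}/\ell .$$
The claim follows from $s^2\ge(\|\Delta\|^2\wedge1)/2$.

*Proof of (ii).* By (2.3), $|N|\le s\,\Omega$ with $\Omega=|W|/R+|G^\top v|/\|G\|$. Each fixed $L^p$ norm of $\Omega$ is at most $C/\sqrt d$, which gives the first claim. The second follows from $m'^2\le(q|m|+s\Omega)^2\le m^2+\Omega^2$.

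*Proof of (iii).* Put $H_0=qD/R^2$ and $H_1=H_0-\alpha g_1\|\zeta\|^2$. By the symmetry $G\mapsto-G$ and (2.4),
$$\mathbb E[N]=\sqrt{1-m^2}\;\mathbb E[H_0W]=b+\sqrt{1-m^2}\;\mathbb E[H_1W].\tag{A.2}$$
From (A.1) and $|g_r-g_1|\le aB^2\|\zeta\|^2$ we get
$$|H_0|\le\frac{s\|\zeta\|}{R\|G\|},\qquad|H_1|\le\alpha aB^2\|\zeta\|^4+s^2\alpha B\|\zeta\|^2 .$$
Using (i) and $\gamma\le\eta$,
$$\|H_0\|_p\le C\sqrt{\gamma\ell}/d,\qquad\|H_1\|_p\le C\eta^2/d.\tag{A.3}$$
This proves (iii), except when $f$ is even and $|m|\le1/2$.

In that case put $Z'=mZ/\sqrt{1-m^2}$. Both $H_0$ and $H_1$ are functions of $(Z,R,|W+Z'|,\varepsilon,\zeta,\|G\|)$. In (A.2) we may therefore replace $W$ by its conditional mean $\overline W$ given these variables.

Given $(Z,R)$, the density of $W$ is proportional to $(R^2-w^2)_+^{(d-4)/2}$. The two values compatible with $|W+Z'|$ are $W$ and $-W-2Z'$. Hence
$$\overline W=W\,\frac{1-\varrho}{1+\varrho}-\frac{2Z'\varrho}{1+\varrho},\qquad\varrho=(1-x)_+^{(d-4)/2},\qquad x=\frac{4Z'(W+Z')}{R^2-W^2}.\tag{A.4}$$
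We have $|1-\varrho|/(1+\varrho)\le d|x|$. Indeed, this is trivial for $|x|>1/2$, and otherwise the left side is $|\tanh(\frac12\log\varrho)|\le d|x|/2$. Consequently $\|\overline W\|_p\le C|m|$, and (iii) follows from (A.3). ∎

*Proof of Proposition 2.1.* Realize all members of the sequence with the same $(Z,W,\varepsilon)$. Then $Y\to f(W)+\varepsilon$. Put $t_r=a\sum_{i\le r}\zeta_i^2$ and $x_r=t_r/t_\ell$. In probability, $t_\ell/\eta\to1$ and $\max_r(x_r-x_{r-1})\to0$.

Recursion (2.2) is the Euler scheme on the grid $(t_r)$ for a vector field that is bounded by $B$ and is $B$-Lipschitz. By Gronwall's inequality, its error is at most $B^2e^{Bt_\ell}\sum_r(t_r-t_{r-1})^2$. Since the flow is continuous in time and in $Y$, we obtain $\max_r|z_r-\varphi_{x_r\eta_0}|\to0$ in probability.

Summation by parts and the mean value theorem give points $\tilde z_r$ between $z_{r-1}$ and $z_r$ such that
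$$\frac{D-t_\ell g_1}{t_\ell^2}=\sum_r(x_r-x_{r-1})(1-x_r)\,g_r\,\partial_zg(Y,\tilde z_r).$$
Also $T/t_\ell=\sum_r(x_r-x_{r-1})g_r^2$. These are Riemann sums, so in probability
$$\frac{D-t_\ell g_1}{\eta^2}\to\Gamma_{\eta_0},\qquad\frac D\eta\to g_\circ(Z)+\eta_0\Gamma_{\eta_0},\qquad\frac T\eta\to\int_0^1g_\circ(\varphi_{x\eta_0})^2dx.\tag{A.5}$$
Since $q\to1$ and $R^2/d\to1$, we have $dH_0\to D_{\eta_0}$. The bounds (A.3) provide uniform integrability, and (A.2) proves (i).

For (ii), the drift formula holds at $m=0$ by Lemma A.1(iii). For $m\ne0$,
$$\frac{2d}{\eta^2m}\big(\mathbb E[m'-m]-b\big)=-\mathbb E\Big[\frac{2d(1-q)}{\eta^2}\Big]+2\sqrt{1-m^2}\;\mathbb E\Big[\frac{dH_1}{\eta^2}\,\frac{\overline W}m\Big].$$
Both integrands are bounded in $L^2$ by Lemma A.1 and its proof, so it suffices to find their limits in probability.

By (A.4), $(1-\varrho)/m\to2ZW$, and thus $\overline W/m\to Z(W^2-1)$. Next,
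$$R^2H_1=D-t_\ell g_1-(1-q)D,$$
and $\|(1-q)D\|_2\le C\eta^3/\ell$. Hence $dH_1/\eta^2\to\Gamma_{\eta_0}$. Finally, $2d(1-q)/\eta^2$ has the same limit as
$$\frac{d\|\Delta\|^2}{\eta^2}=\frac d{R^2}\,\frac{D^2}{\eta^2}+\frac{\|G\|^2}\ell\,\frac T\eta .$$
Together with (A.5) and (2.5), this proves the drift formula.

For the second moment, the rotational symmetry of $G$ gives
$$\mathbb E[(m'-m)^2]\ge(1-m^2)\,\mathbb E\Big[q^2\alpha T\,\frac{\|G\|^2}{d-2}\Big(1-\frac{W^2}{R^2}\Big)\Big].$$
Fatou's lemma and (A.5) complete the proof. ∎

The next lemma turns one-step estimates into a lower bound for arbitrary schedules. It separates the overlap into a part that stays of order $\mu$ and a part that grows slowly.

**Lemma A.2.** *Let $p=2\kappa-2$ and $\mu>0$. Let $m_k\in[-1,1]$ be adapted to a filtration $(\mathcal F_k)$, with $\|m_0\|_p\le C\mu$. Suppose that*
$$m_k=q_km_{k-1}+b_k+\Xi_k,$$
*where $q_k\in[0,1]$ is $\mathcal F_k$-measurable and $b_k$ is $\mathcal F_{k-1}$-measurable. Suppose there are deterministic $\gamma_k\in(0,1]$ such that, conditionally on $\mathcal F_{k-1}$,*
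$$\mathbb E[1-q_k]\ge\gamma_k,\qquad\|1-q_k\|_2\le C\gamma_k,\qquad b_k^2\le C\gamma_k\frac\ell{d^2}m_{k-1}^p,$$
$$\|\Xi_k\|_p\le C\sqrt{\gamma_k}\,\mu,\qquad|\mathbb E[\Xi_k]|\le\gamma_k\Big(C\mu+\frac{|m_{k-1}|}{4p}\Big).$$
*Then $\mathbb E[m_n^2]\le C\big(\mu^2+n\ell\mu^{2\kappa-4}/d^2\big)$.*

*Proof.* Write $m_k=S_k+U_k$, where $S_0=0$, $U_0=m_0$ and
$$S_k=q_kS_{k-1}+b_k,\qquad U_k=q_kU_{k-1}+\Xi_k .$$
Let $\tau=\inf\{k:|S_k|>\mu\}$. On $\{\tau\ge k\}$ we have $|m_{k-1}|\le|U_{k-1}|+\mu$. On this event, conditionally on $\mathcal F_{k-1}$,
$$|\mathbb E[q_k^{p-1}\Xi_k]|\le|\mathbb E[\Xi_k]|+p\|1-q_k\|_2\|\Xi_k\|_2\le\gamma_k\Big(C\mu+\frac{|U_{k-1}|}{4p}\Big).$$
Also $\mathbb E[q_k^p]\le1-\gamma_k$, and $\mathbb E|\Xi_k|^j\le C\gamma_k\mu^j$ for $2\le j\le p$. Since $p$ is even, the binomial formula and Young's inequality give
$$\mathbb E[U_k^p\mid\mathcal F_{k-1}]\le\big(1-\tfrac34\gamma_k\big)U_{k-1}^p+C\gamma_k\sum_{j=1}^p|U_{k-1}|^{p-j}\mu^j\le\big(1-\tfrac12\gamma_k\big)U_{k-1}^p+C\gamma_k\mu^p .$$
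As $\gamma_k$ is deterministic, induction shows that $\mathbb E[U_k^p\mathbf 1(\tau\ge k)]\le C\mu^p$ for all $k$. Hence $\mathbb E[m_{k-1}^p\mathbf 1(\tau\ge k)]\le C\mu^p$.

For the other part,
$$\mathbb E[S_k^2\mid\mathcal F_{k-1}]\le(1-\gamma_k)S_{k-1}^2+2|S_{k-1}b_k|+b_k^2\le S_{k-1}^2+\frac{2b_k^2}{\gamma_k}\le S_{k-1}^2+\frac{C\ell}{d^2}m_{k-1}^p .$$
The last bound no longer involves $\gamma_k$. Summing up to $\tau\wedge n$ gives
$$\mu^2\,\mathbb P(\tau\le n)\le\mathbb E[S_{\tau\wedge n}^2]\le Cn\ell\mu^p/d^2 .$$
Finally, $\mathbb E[m_n^2]\le\mathbb P(\tau\le n)+2\mu^2+2\,\mathbb E[U_n^2\mathbf 1(\tau>n)]$, and the last expectation is at most $C\mu^2$. ∎

All upper bounds end with the following schedule. Its last stage uses learning rates of the form introduced for FGD($\ell$) in [8].

**Proposition A.3.** *Fix $\nu,\delta>0$. Let $M_0\in(0,1/8]$, and assume that $M_0\ge\nu\ell/d$ or that $f$ is even. There is a schedule which, from any starting point with $m_0\ge M_0$, learns from $Cd^2M_0^{4-2\kappa}/\ell$ samples with probability $1-\delta/(dM_0^2)-C/d$.*

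*Proof.* For $m\ge M_0/2$, either assumption gives $\omega/d\le Cm/\ell$. By (2.3), (2.4) and Lemma A.1, there are constants $c_1\le1$ and $C_1$ such that, for $m\ge M_0/2$ and $\eta^2\le1\wedge(\ell/d)$,
$$\mathbb E[m'-m]\ge c_1\frac\eta dm^{\kappa-1}(1-m)-C_1\frac{\eta^2m}\ell,\qquad\mathbb E[(m'-m)^2]\le C_1\frac{\eta^2}{\ell d}.\tag{A.6}$$

*First stage.* Let $c_2=2^{-\kappa-1}c_1$ and $0<\rho\le\min\{1/\Lambda,\ c_2/C_1\}$. Define
$$\eta_{k+1}=\rho\frac\ell dM_k^{\kappa-2},\qquad M_{k+1}=M_k+c_2\frac{\eta_{k+1}}dM_k^{\kappa-1},$$
until the first index $n_2$ with $M_{n_2}\ge1/4$. These rates are admissible in (A.6). The increments are $M_{k+1}-M_k=c_2\rho\ell M_k^{2\kappa-3}/d^2\le M_k$. Comparison with $\int_{M_0}^\infty x^{3-2\kappa}dx$ therefore gives $n_2\le Cd^2M_0^{4-2\kappa}/(\rho\ell)$.

Let $\sigma=\inf\{k\le n_2:m_k<M_k/2\}$ and $\Phi_k=(M_k-m_k)_+^2/M_k^2$. If $M_k/2\le m_k<M_k$, then by (A.6) the conditional mean of $m_{k+1}-m_k$ is at least $M_{k+1}-M_k$. Using $(x+y)_+^2\le x_+^2+2x_+y+y^2$, we find for $k<\sigma\wedge n_2$ that
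$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+\frac{C\eta_{k+1}^2}{\ell dM_k^2}\le\Phi_k+\frac{C\rho}d\,\frac{M_{k+1}-M_k}{M_k^3},$$
where $C$ does not depend on $\rho$. Since $\Phi_0=0$ and $\Phi_\sigma\ge1/4$ on $\{\sigma\le n_2\}$, summation gives $\mathbb P(\sigma\le n_2)\le C\rho/(dM_0^2)$. Choose $\rho$ with $C\rho\le\delta$. Outside this event, $m_{n_2}\ge1/8$.

*Second stage.* Restart the index at a point with overlap at least $1/8$. Put $c_3=16^{1-\kappa}c_1$ and
$$\eta_j=\frac{2d}{c_3(j+j_0)},\qquad j_0=\lceil C_2d^2/\ell\rceil .$$
For large $C_2$, these rates are admissible in (A.6) and $C_1\sum_j\eta_j^2/\ell\le1/32$.

Let $\sigma'$ be the first time the overlap falls below $1/16$. Up to $\sigma'$, the accumulated drift is at least $-1/32$. The martingale part has total variance at most $1/(32d)$. Doob's inequality gives $\mathbb P(\sigma'<\infty)\le C/d$.

By (A.6), the numbers $e_j=\mathbb E[(1-m_j)\mathbf 1(\sigma'>j)]$ satisfy
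$$e_j\le\Big(1-\frac2{j+j_0}\Big)e_{j-1}+\frac{Cd^2}{\ell(j+j_0)^2}.$$
Starting from $e_0\le1$, induction gives $e_j\le Cd^2/(\ell(j+j_0))$. Since $\|\theta_j-\theta_\star\|^2=2(1-m_j)$, the required bound holds for every total sample size $n\ge2n_2$. ∎

*Proof of Theorem 3.1(i).* Let $\mu=d^{-1/2}\vee(\ell/d)$. We apply Lemma A.2 to (2.3) with $\gamma_k=c\gamma(\eta_k)$. Take $b_k=b$ if $\eta_k\le1$ and $b_k=0$ otherwise, and set $\Xi_k=N-b_k$. By (2.4), $b_k^2\le C\gamma_k\ell m_{k-1}^{2\kappa-2}/d^2$. Lemma A.1 gives the conditions on $q_k$, the bound $\|\Xi_k\|_p\le C\sqrt{\gamma_k/d}$, and
$$|\mathbb E[\Xi_k\mid\mathcal F_{k-1}]|\le C\gamma_k\,\omega\,\frac\ell d\,\big(1\vee(\eta_k\wedge\ell)\big)^{-1/2}.\tag{A.7}$$
The right side is at most $C\gamma_k\mu$. With $x=n/n_\star$, Lemma A.2 gives $\mathbb E[m_n^2]\le C(\mu^2+x)$.

We may assume $x\le1$, and the claim follows if $\mu^2\le x^{1/\kappa}$. Otherwise $\mu^2>x^{1/\kappa}\ge1/d$, so $\mu=\ell/d$. Iterating the second bound of Lemma A.1(ii) then gives
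$$\mathbb E[m_n^2]\le Cn/d=Cx\mu^{3-2\kappa}\le Cx\mu^{2-2\kappa}\le Cx^{1/\kappa}.\qquad∎$$

*Proof of Theorem 3.1(ii).* Write $I_0=I(\eta_0)$ and suppose first that $\ell$ exceeds a large constant. We begin with the constant rate $\eta_0$.

Proposition 2.1(i) holds along every sequence. Hence $\mathbb E[N]\ge I_0/(2d)$ whenever $|m|$ is below a small constant. By Lemma A.1, there are constants $\rho\in(0,1]$ and $C_3$ such that, for $|m|\le\rho\ell/d$,
$$\frac{I_0}{4d}\le\mathbb E[m'-m]\le\frac{C_3}d,\qquad\mathbb E[(m'-m)^2]\le\frac C{\ell d}.$$
Use this rate for $n_1=\lfloor\rho\ell/(2C_3)\rfloor$ samples, and let $\nu=I_0\rho/(32C_3)\le\rho/8$.

Stop the overlap when it leaves $[-\rho\ell/d,\rho\ell/d]$. Both $m_0$ and the stopped martingale part have second moment at most $C/d$. By Doob's inequality, with probability at least $1-Cd/\ell^2$, their sum stays below $\nu\ell/d$ in absolute value up to time $n_1$. The accumulated drift lies between $0$ and $\rho\ell/(2d)$, so on this event no exit occurs. Therefore
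$$m_{n_1}\ge\frac{n_1I_0}{4d}-\frac{\nu\ell}d\ge\frac{\nu\ell}d .$$
Continue with Proposition A.3, taking $M_0=\nu\ell/d$ and $\delta=1$. The total failure probability is at most $C_4d/\ell^2$ for some constant $C_4\ge1$. Since $n_1\le Cn_\star$, this proves the claim for $\ell^2\ge2C_4d$.

If $\ell^2<2C_4d$, apply Proposition A.3 directly, with $M_0=0.1/\sqrt d$ and $\delta=10^{-3}$. In this range $M_0\ge c\ell/d$. As $\sqrt d\,m_0$ is asymptotically standard normal, $\mathbb P(m_0\ge M_0)\ge0.45$. The success probability is at least $0.45\,(0.9-C/d)\ge1/3$. Taking $C\ge2C_4$ in the statement covers both cases. ∎

**Remark A.4.** Suppose that $\ell\le d$ and that all forward gradients are evaluated at $\theta_{k-1}$, so that every $g_r$ is replaced by $g_1$. Then
$$\|\Delta\|^2=\alpha^2R^2g_1^2\|\zeta\|^2(\|\zeta\|^2+\|G\|^2).$$
This has $L^p$ norm at most $C\eta^2/\ell$ and exceeds $c\eta^2/\ell$ with probability at least $c$. Parts (i) and (ii) of Lemma A.1 therefore hold with $\gamma=1\wedge(\eta^2/\ell)$.

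For $\eta\le\sqrt\ell$, take $b_k=b$. Now $H_1=-(1-q)\alpha g_1\|\zeta\|^2$, so $|\mathbb E[N]-b|\le C\gamma\eta/d\le C\gamma/\sqrt d$. For $\eta>\sqrt\ell$, take $b_k=0$ and use $\gamma=1$ and $|\mathbb E[N]|\le C/\sqrt d$. Lemma A.2 with $\mu=d^{-1/2}$ gives $\mathbb E[m_n^2]\le C(1/d+n\ell/d^\kappa)$ for every schedule.

## B Analysis of Even Link Functions

In this section $f$ is even and $\Lambda=\lambda+1$.

*Proof of Theorem 3.2(i).* We verify the conditions of Lemma A.2 with $\mu=d^{-1/2}$. The decomposition at step $k$ may depend on the deterministic pair $(\ell,\eta_k)$.

Since $\omega=|m|$, the right side of (A.7) is at most $\gamma_k|m_{k-1}|/(4p)$ in two cases:

- $\ell\le\lambda_0d$, for a small constant $\lambda_0$;
- $\ell>\lambda_0d$ and $\eta_k\ge\bar\eta$, for a large constant $\bar\eta$.

In these cases we keep the decomposition from the proof of Theorem 3.1(i).

It remains to treat $\lambda_0d<\ell\le\lambda d$ and $\eta<\bar\eta$. For $\lambda'\in[\lambda_0,\lambda]$ and $\eta_0\in[0,\bar\eta]$, the definition of $\lambda_\star$ and continuity give
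$$-C\le J(\eta_0)-\frac{K(\eta_0)}{\lambda'}\le\Big(\frac1{\lambda_\star}-\frac1\lambda\Big)K(\eta_0)\le-c .$$
By Proposition 2.1(ii) and compactness, there is a constant $m_*>0$ such that, for $0<|m|\le m_*$,
$$\mathbb E[m']=(1-\beta)m+b\qquad\text{with}\qquad c\eta^2/d\le\beta\le C\eta^2/d .$$
For $m=0$ and for $|m|>m_*$, set $\beta=\eta^2/d$. Now take
$$q_k=1-\beta,\qquad b_k=\mathbb E[m']-(1-\beta)m,\qquad\Xi_k=m'-\mathbb E[m'],\qquad\gamma_k=c\eta^2/d .$$
The conditions on $q_k$ hold, and $\Xi_k$ is centered. In the present range $\gamma(\eta)\asymp\eta^2/d$. Lemma A.1 therefore gives $\|\Xi_k\|_p\le C\eta/d\le C\sqrt{\gamma_k}\,\mu$.

For $|m|\le m_*$ we have $b_k=b$. For $|m|>m_*$, Lemma A.1 gives $|b_k|\le C\eta/d$. In both cases $|b_k|\le C\eta|m|^{\kappa-1}/d$, which is the required bound because $\ell\asymp d$. Lemma A.2 proves the claim. ∎

*Proof of Theorem 3.2(ii).* Choose a constant $x>0$ with $\mathbb P(|m_0|\ge x/\sqrt d)\ge1-\delta/3$. Apply Proposition A.3 with $M_0=x/\sqrt d$ and with $\delta x^2/3$ in place of $\delta$. If $m_0<0$, apply it to $-\theta_\star$, which generates the same data. ∎

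*Proof of Theorem 3.2(iii).* Choose $\eta_0>0$ with $J(\eta_0)>K(\eta_0)/\lambda$ and begin with this constant rate. Since $|b|\le C|m|^{\kappa-1}/d$, Proposition 2.1(ii) provides constants $\beta_0,m_*>0$ such that
$$m\,\mathbb E[m'-m]\ge\frac{\beta_0m^2}d,\qquad\mathbb E[(m'-m)^2]\ge\frac c{d^2}\qquad\text{for }|m|\le m_*.\tag{B.1}$$
For all $m$ and each fixed $p$, Lemma A.1 gives $\|m'-m\|_p\le C/d$.

Let $F(m)=(A/d+m^2)^{-1/2}$, with a constant $A\ge1$ to be chosen. Then
$$F'=-mF^3,\qquad F''=(3m^2F^2-1)F^3,\qquad|F'''|\le24F^4 .$$
Since $1/F$ is $1$-Lipschitz and $F\le\sqrt d$, we have $F(y)\le F(m)(1+\sqrt d\,|y-m|)$ for all $y$. Writing $F=F(m)$, Taylor's formula gives
$$\mathbb E[F(m')]\le F-F^3m\,\mathbb E[m'-m]+\tfrac12F''\,\mathbb E[(m'-m)^2]+CF^3d^{-5/2},$$
where $C$ does not depend on $A$. We distinguish three ranges.

- If $A/(3d)<m^2\le m_*^2$, then $m^2F^2\ge1/4$. By (B.1), the right side is at most $F-F^3(\beta_0m^2/d-C/d^2)$. For large $A$, this is at most $(1-\beta_0/(8d))F$. We fix such an $A$.
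- If $m^2\le A/(3d)$, then $F''\le-F^3/4$ and $F^2\ge3d/(4A)$. By (B.1), the right side is at most $F-cF^3/d^2\le(1-c/d)F$.
- If $|m|>m_*$, then $F\le1/m_*$, and the right side is at most $F+C/d$.

In all three ranges, $\mathbb E[F(m')]\le(1-c/d)F+C/d$. Since $F(m_0)\le\sqrt d$, after $n_1=\lceil Cd\log d\rceil$ samples we have $\mathbb E[F(m_{n_1})]\le C$. Markov's inequality gives
$$\mathbb P(|m_{n_1}|<x)\le C\sqrt{A/d+x^2}\le\delta/2$$
for a sufficiently small constant $x\le1/8$.

Now apply Proposition A.3 with $M_0=x$, to $\theta_\star$ or $-\theta_\star$ according to the sign of $m_{n_1}$. It requires $O(d)$ further samples and fails with probability at most $C/d\le\delta/2$. ∎

## References

[1] L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce and L. Stephan. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459, 2024.

[2] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

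[3] A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood and P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.

[4] G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research* 22, 2021.

[5] T. Bos and J. Schmidt-Hieber. Convergence guarantees for forward gradient descent in the linear regression model. arXiv:2309.15001, 2023.

[6] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

[7] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: breaking the curse of information and leap exponents. *International Conference on Machine Learning*, 2024.

[8] N. Dexheimer and J. Schmidt-Hieber. Improving the convergence rates of forward gradient descent with repeated sampling. arXiv:2411.17567, 2024.

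[9] Z. Fan and L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.

[10] K. Flügel et al. Beyond backpropagation: optimization with multi-tangent forward gradients. arXiv:2410.17764, 2024.

[11] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

[12] J. D. Lee, K. Oko, T. Suzuki and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581, 2024.

[13] J. Schmidt-Hieber and W. M. Koolen. Hebbian learning inspired estimation of the linear regression parameters from queries. arXiv:2311.03483, 2023.

[14] K. C. Tsiolis, A. Mousavi-Hosseini and M. A. Erdogdu. From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020, 2025.
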